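# The Optimal Flipping Probability in Private Aggregation of Teacher Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Aggregation of Teacher Ensembles (PATE), a student learns from the noisy majority votes of $k$ teachers on $m$ public samples. Tran, Dinh, Beiter and Fioretto trace its disparate impact to the probability that noise flips a sample's label. This paper asks how much of that probability is forced by privacy.

Suppose each of the $m_a$ samples of group $a$ is promised a flipping probability of at most $p_a$ whenever at most a fraction $\tau_a$ of the teachers dissents on it. For binary labels, many samples and high privacy, the least Rényi privacy parameter compatible with these promises is

$$\rho=\frac{1+o(1)}{2k^2}\sum_a m_a\left(\frac{\arcsin(1-2p_a)}{1-\sqrt{2\tau_a}}\right)^2 .$$

In particular, the optimal flipping probability of unanimous samples vanishes at the sharp threshold $k=\pi\sqrt{m/(8\rho)}$. No aggregator that reads only vote counts attains the optimum: to protect unanimous samples it needs at least four times the budget. The optimal aggregator privately audits the teachers on a few samples and reweights them.

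## 1 Introduction

PATE [3] protects its training data by adding noise to a vote. The noise can overturn the label of a person on whom every teacher agrees. Tran et al. [1] call the chance of an overturned label the *flipping probability*. They use it to bound the student's sensitivity to privacy and the excessive risk of individuals. For unanimous teachers and Gaussian noise of scale $\sigma$, they show that it equals $1-\Phi(k/(\sqrt2\sigma))$.

That formula describes one mechanism. *It leaves open whether the harm comes from privacy itself or from the way PATE aggregates votes.* The answer matters for fairness, since it determines which guarantees can be offered to all groups at once.

This paper answers the question, including the leading constant, in the regime of many samples and high privacy. Its contributions are:

1. A lower bound on the privacy cost of any list of group guarantees. It holds for all aggregators, including those that treat the samples jointly.
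2. A strictly larger lower bound for aggregators that read only vote counts. These include noisy argmax with any noise distribution and any decoding of noisy soft labels.
3. A polynomial-time aggregator that matches the first bound.
4. As a consequence, the best flipping probability that can be promised equally to groups with different levels of teacher disagreement.

## 2 Related Work

The flipping probability and its link to fairness come from [1] and its later version [2]. Papernot et al. [3] and Bassily et al. [4] reduce the privacy cost when nearly all samples have strong consensus. The guarantee studied here must hold for a sample however contested the others are. Jiang et al. [5] optimize a count-dependent randomized response for one majority vote of private teachers. Hillebrand et al. [6] study the margin needed to publish an election winner privately. Alghamdi et al. [7] optimize noise for many compositions. Applied to vote counts, any such noise is subject to Theorem 2 below.

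Preserving unanimous votes is the marking assumption of fingerprinting codes [8, 9]. Bun et al. [10] used these codes to show that about $\sqrt m$ records are needed for privacy, and later work simplified and extended the method [11, 12]. Those results give orders of growth, and the derivative identity used here is taken from that line of work.

The closest sharp result is due to Huang and Moulin [13]. Using an arcsine change of variables, which is also used here, they show that the binary fingerprinting capacity is asymptotically $1/(2k^2)$ nats. Capacity measures the average information about a random row, whereas privacy compares every pair of rows. The corresponding cost per sample found here is $\pi^2/4$ times larger, and it has a different hard distribution and a different optimal strategy.

The aggregator draws on individual privacy accounting [14], the suppression of outlying records [15], and multiplicative weights [16]. To the best of our knowledge, the matching bounds and the voting rule that attains them are new.

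## 3 Preliminaries: Differential Privacy

Let $D_\alpha$ denote the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. Logarithms are natural.

**Definition 1** (Truncated concentrated privacy [18]). A mechanism $\mathcal M$ is *$(\rho,\omega)$-private* if $D_\alpha(\mathcal M(V)\,\|\,\mathcal M(V'))\le\alpha\rho$ for all adjacent inputs $V,V'$ and all $\alpha\in[1,\omega]$.

The following facts are standard [17, 18].

- The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
- Adding $\mathcal N(0,s^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ gives $\rho=\Delta^2/(2s^2)$ at every order.
- A $(\rho,\omega)$-private mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private whenever $\log(1/\delta)\le(\omega-1)^2\rho$.

## 4 Problem Settings and Goals

The teachers are trained on disjoint parts of the private data. Their predictions on the public samples form a *vote matrix* $V\in\{0,1\}^{k\times m}$, with columns $V_j$. An *aggregator* is a randomized map from $V$ to labels $Y\in\{0,1\}^m$. It is *count-based* if its output distribution depends only on the column sums of $V$.

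### Privacy

One record may change one teacher arbitrarily. Two vote matrices are therefore adjacent if they differ in one row. The accounting in [1, 3] gives $\rho=m/\sigma^2$ for Gaussian noisy argmax (GNMax).

### Fairness

The *dissent* on sample $j$ is the fraction of teachers in its minority. Its *flipping probability* $p_j^{\leftrightarrow}$ is the probability that $Y_j$ differs from the majority of $V_j$.

The public samples are divided into a fixed number of known groups, of sizes $m_a$. Each group has a fixed *target* $(\tau_a,p_a)$, with $0\le\tau_a<1/2$ and $0<p_a<1/2$.

**Definition 2.** An aggregator *meets the targets* if, for every $V$ and every $a$, each sample $j$ of group $a$ with dissent at most $\tau_a$ has $p_j^{\leftrightarrow}\le p_a$.

Flipping probabilities enter the upper bounds of [1] on the *excessive risk* $R(x_j)$, the expected increase in the student's loss at $x_j$ due to privacy. For a student that can fit each sample separately, the relation is exact.

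**Proposition 1.** *Let the public samples be orthonormal, and let the student minimize the total logistic loss plus $\lambda\|\theta\|^2$. Then $R(x_j)=\theta_0\,p_j^{\leftrightarrow}$, where $\theta_0>0$ solves $2\lambda\theta_0(1+e^{\theta_0})=1$.*

The goal is to find the least $\rho$ at which the targets can be met.

## 5 The Cost of Flipping Guarantees: Roadmap

The answer is governed by

$$\Psi=\sum_a m_a\left(\frac{\arcsin(1-2p_a)}{1-\sqrt{2\tau_a}}\right)^2 .$$

Section 6 shows that a budget of $\Psi/(2k^2)$ is asymptotically necessary, and that vote counts do not suffice to attain it. Section 7 gives an aggregator that does attain it. Section 8 draws the consequences for fairness. All proofs are in the appendices.

Throughout, $p_{\min}=\min_a p_a$ and $\Gamma=1+10\sqrt\rho/p_{\min}$. Thus $\Gamma\to1$ in the high-privacy limit $\rho\to0$.

## 6 Limits of Private Aggregation

Both results in this section assume only the weakest form of Definition 1, namely $\omega=1$. Their $o(1)$ terms tend to zero as $k\to\infty$, uniformly in the group sizes and in $\rho$.

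### 6.1 The impact of privacy

**Theorem 1.** *If a $(\rho,1)$-private aggregator with $\rho\le1$ meets the targets, then*

$$2k^2\rho\,\Gamma\ge(1-o(1))\,\Psi .$$

The proof draws a random bias $t$ for each sample. It then replaces a teacher by one with the same distribution that disagrees with it as often as possible, which is with probability $2\min(t,1-t)$. The dependence on dissent comes from the integral $\int_\tau^{1/2}(2t)^{-1/2}dt=1-\sqrt{2\tau}$.

### 6.2 The impact of reading only the counts

**Theorem 2.** *If the aggregator in Theorem 1 is count-based, then*

$$2k^2\rho\,\Gamma\ge(1-o(1))\sum_a m_a\left(\frac{2\arcsin(1-2p_a)}{1-2\tau_a}\right)^2 .$$

The term for group $a$ exceeds the corresponding term of $\Psi$ by the factor $4/(1+\sqrt{2\tau_a})^2$. This factor is always greater than one, and it equals four for unanimous samples.

The reason is that counts do not show whether the dissenting votes on different samples come from the same teacher. A count-based aggregator must protect a teacher who dissents everywhere.

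## 7 Mitigation Solution

The solution gives each teacher a *price* $q_i\ge0$, and a higher price reduces that teacher's influence. It is run separately on each group, so this section describes one group of $m$ samples with target $(\tau,p)$.

**The voting rule.** Fix a small $\eta\in(0,1)$ and put

$$w(z,q)=\frac z{1+zq},\qquad d=\max_{z\ge0}\Big\{\frac z{1+z}-2\tau z-\eta z^2\Big\}>0,$$

$$A=\arcsin\big(1-2(1-\eta)p\big),\qquad K_0=\frac{(1+\eta)A^2}{2d},\qquad K=K_0+\eta .$$

Dots denote derivatives. Choose a smooth nondecreasing function $\psi$ such that

$$\psi(0)=0,\qquad \psi(d/2)=A,\qquad x\,\dot\psi(x)^2\le K_0,$$

with $\dot\psi$ compactly supported in $(0,d/2)$. One exists because $\int_0^{d/2}\sqrt{K_0/x}\,dx=\sqrt{1+\eta}\,A>A$.

Given votes $v\in\{0,1\}^k$ and prices $q$, the *score* of label $b\in\{0,1\}$ is

$$F_b=\max_{z\ge0}H_b(z),\qquad H_b(z)=\frac1k\sum_{i:\,v_i=b}w(z,q_i)-\tau z-\frac\eta2z^2 .$$

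Let $z_b$ be the unique maximizer. Since $\dot H_b(z)\le1-\eta z$ and $w(z,q)\le z$, the summary $S(v,q)=(F_0,F_1,z_0,z_1)$ lies in $[0,1/\eta]^4$. Define the *angle* of the sample, and the *cost* of a teacher with vote $b$ and price $q_i$, by

$$\varphi(v,q)=\psi(F_1)-\psi(F_0),\qquad c(b,q_i;S)=\dot\psi(F_b)^2\,w(z_b,q_i)^2 .$$

For intuition, take all prices equal to one and $\eta=0$. A label with vote share $t$ then has score $(\sqrt t-\sqrt\tau)_+^2$, and only teachers in the minority incur a cost.

**Algorithm 1** (Audited aggregation). Set $T=\lceil m^{1/3}\rceil$, $\beta=T^{-1/2}$, and $q_i^1=1$ for all $i$.

1. For $r=1,\dots,T$:
   - Draw $J_r$ uniformly from $[m]$.
   - Let $\hat S^r$ be the projection of $S(V_{J_r},q^r)+\mathcal N(0,I_4/T)$ onto $[0,1/\eta]^4$.
   - For each $i$, set $\hat c_i^r=c(V_{iJ_r},q_i^r;\hat S^r)$ and $q_i^{r+1}=q_i^r\big(1+\beta(\hat c_i^r-K)\big)$.
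2. For each $j$, set $\bar\varphi_j=\frac1T\sum_{r=1}^T\varphi(V_j,q^r)$.
3. Output independent labels with $\Pr[Y_j=1]=(1+\sin\bar\varphi_j)/2$.

The prices are never released. The running time is dominated by $O(m^{4/3})$ one-dimensional concave maximizations.

**Theorem 3.** *For every $\gamma>0$ there are $\eta$ and $m_0$, depending only on $\gamma$ and the targets, such that the following holds. If every $m_a\ge m_0$ and $k\ge\sqrt m$, where $m=\sum_a m_a$, then Algorithm 1 run on each group meets the targets and is $(\rho,\omega)$-private with*

$$\rho=(1+\gamma)\frac{\Psi}{2k^2},\qquad \omega=k\,m^{-3/8}.$$

The proof rests on two properties of the rule, which hold for any prices of average at most one. A sample with dissent at most $\tau$ receives the full angle $\pm A$, and the price-weighted average cost is at most $K_0$. The audit converts this average bound into a bound for each teacher, at negligible privacy cost.

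Here $(\omega-1)^2\rho$ has order $m^{1/4}$. The usual conversion to $(\epsilon,\delta)$-privacy therefore applies down to $\delta=\exp(-\Omega(m^{1/4}))$.

## 8 The Fairness–Privacy Frontier

In this section $\min_a m_a\to\infty$ and $k^2/m\to\infty$, and $\omega$ is any value in $[1,km^{-3/8}]$.

**Corollary 1** (Theorems 1 and 3). *The infimum of the budgets $\rho$ at which a $(\rho,\omega)$-private aggregator meets the targets is $(1+o(1))\,\Psi/(2k^2)$.*

The cost is additive over groups, so joint treatment of the groups gives no leading-order saving. It also has a square-root singularity at unanimity. Extending a guarantee from unanimous samples to samples with 2% dissent multiplies its cost by $1/0.8^2\approx1.56$. Under the GNMax accounting the same change costs a factor of only $1/0.96^2\approx1.09$. That accounting thus understates how much the cost of protecting a group depends on teacher agreement.

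**Corollary 2** (Equal guarantees). *Suppose that*

$$\kappa=k\sqrt{\frac{2\rho}{\sum_a m_a(1-\sqrt{2\tau_a})^{-2}}}$$

*is held fixed and positive. The least flipping probability that can be promised to all groups, at dissent levels $\tau_a$, converges to*

$$\frac{1-\sin\min\{\kappa,\pi/2\}}2 .$$

For unanimous samples, $\kappa=k\sqrt{2\rho/m}$, and the formula of [1] reads $1-\Phi(\kappa/2)$. At $\kappa=\pi/2$, GNMax flips a unanimous sample with probability 21.6%. In the limit, no count-based aggregator can promise less than 14.6%, while the optimum is zero.

The table gives the limiting value of $2k^2\rho/m$ needed when $\tau=0$.

| Target $p$ | GNMax, accounting of [1] | Count-based, lower bound | Optimum |
|---|---|---|---|
| 0.10 | 6.57 | 3.44 | 0.86 |
| 0.05 | 10.82 | 5.02 | 1.25 |
| 0.01 | 21.65 | 7.51 | 1.88 |
| $p\to0$ | $\infty$ | $\pi^2$ | $\pi^2/4$ |

## 9 Discussion

The results concern binary labels and worst-case vote matrices. The bounds match as $\rho\to0$. At a fixed $\rho\le1$ they differ by the factor $\Gamma$, and the exact constant there is not determined. The lower bounds assume a divergence bound, as PATE's own accounting provides. They are not claimed for mechanisms known only to satisfy a single $(\epsilon,\delta)$ guarantee.

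Algorithm 1 needs the public samples in advance and promises nothing to samples whose dissent exceeds their group's threshold. It needs no group labels when all targets coincide. The constant $m_0$ has not been optimized, and no claim is made about performance on small datasets.

## 10 Conclusions

This paper determined the leading-order privacy cost of bounding the flipping probability of each group in a teacher ensemble. Part of the harm analyzed in [1] is unavoidable, and that part grows steeply with teacher disagreement. The rest can be removed, but removing all of it requires the aggregator to use which teacher cast each vote.

## A Privacy Analysis

This appendix proves Theorem 3. Consider first one group, with $m$ sufficiently large and $k\ge\sqrt m$. The letter $C$ denotes positive constants depending only on $\tau,p,\eta$ and the fixed choice of $\psi$. Primes mark quantities computed from an adjacent input. Call a price vector *admissible* if $\frac1k\sum_iq_i\le1$.

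The function $w$ satisfies $0\le w(z,q)\le\min(z,1/q)$ and $0\le\partial_zw\le1$. Consequently,

$$c(b,q;S)\le C\min(1,q^{-2}),\quad\text{and $c$ is $C$-Lipschitz in $S$, uniformly in $b$ and $q$.}\tag{1}$$

**Lemma 1** (Scores).

*(a) If at most $\tau k$ teachers vote $b$, then $F_b=0$.*

*(b) If $q$ is admissible, then $F_0+F_1\ge d$.*

*(c) $\frac1k\sum_{i:v_i=b}q_i\,w(z_b,q_i)^2\le F_b$.*

*(d) Replacing one pair $(v_i,q_i)$ by any pair $(v_i',q_i')$ changes each coordinate of $S$ by at most $1/(\eta k)$. Moreover,*

$$-\mathbf 1[v_i'=b]\,w(z_b',q_i')\le k(F_b-F_b')\le\mathbf 1[v_i=b]\,w(z_b,q_i).$$

*Proof.* (a) Since $w(z,q_i)\le z$, we have $H_b\le0$. Also $H_b(0)=0$.

(b) The function $w$ is convex and nonincreasing in $q$. By Jensen's inequality, for every $z\ge0$,

$$F_0+F_1\ge H_0(z)+H_1(z)\ge\frac z{1+z}-2\tau z-\eta z^2 .$$

(c) The claim is trivial if $z_b=0$. Otherwise stationarity gives $\frac1k\sum_{v_i=b}(1+z_bq_i)^{-2}=\tau+\eta z_b$. By the identity $qw^2=w-z(1+zq)^{-2}$, the left side of (c) equals

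$$\Big(F_b+\tau z_b+\frac\eta2z_b^2\Big)-z_b(\tau+\eta z_b)\le F_b .$$

(d) We have $F_b-F_b'\le H_b(z_b)-H_b'(z_b)$, and only the $i$th terms differ. This gives the upper bound, and the lower bound is symmetric. Hence $|F_b-F_b'|\le1/(\eta k)$. The two objectives are $\eta$-strongly concave and their derivatives differ by at most $1/k$, so $|z_b-z_b'|\le1/(\eta k)$. ∎

**Lemma 2** (Angles). *Replacing one pair $(v_i,q_i)$ always changes $\varphi$ by at most $C/k$. If $q$ is admissible and $c_i=c(v_i,q_i;S(v,q))$, then:*

*(a) If the dissent is at most $\tau$, then $\varphi=A$ for majority 1 and $\varphi=-A$ for majority 0.*

*(b) $\frac1k\sum_iq_ic_i\le K_0$.*

*(c) For any replacement of $(v_i,q_i)$, admissible or not, $k^2(\varphi-\varphi')^2\le c_i+c_i'+C/k$.*

*Proof.* The first claim follows from Lemma 1(d), and (a) follows from Lemma 1(a,b).

By Lemma 1(b), one label has score at least $d/2$. Let $b$ be the other label. Teachers voting $1-b$ have cost zero, so Lemma 1(c) gives

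$$\frac1k\sum_iq_ic_i\le\dot\psi(F_b)^2F_b\le K_0 .$$

For (c), recall that $\psi$ is constant on a fixed neighborhood of $[d/2,\infty)$. For large $k$ this gives $\psi(F_{1-b})=\psi(F'_{1-b})$. Hence $|\varphi-\varphi'|=\dot\psi(x)|F_b-F_b'|$ for some $x$ between $F_b$ and $F_b'$. The value $\dot\psi(x)$ is within $C/k$ of both $\dot\psi(F_b)$ and $\dot\psi(F_b')$. Lemma 1(d) now yields $k^2(\varphi-\varphi')^2\le\max(c_i,c_i')+C/k$. ∎

Call $Z=(J_r,\hat S^r)_{r\le T}$ the *transcript*. A teacher's price in round $r$ depends only on its own row and the first $r-1$ rounds of $Z$.

Fix $V,V'$ that differ only in row $i$. For a common transcript, their prices $q^r$ and $q'^{\,r}$ differ only in coordinate $i$. Write

$$c_{rj}=c\big(V_{ij},q_i^r;S(V_j,q^r)\big),$$

and define $c'_{rj}$ in the same way from $V'$.

**Lemma 3** (Audit). *There is a set $\mathcal E$ of transcripts, of probability at least $1-e^{-T/C}$ under input $V$, on which $q^1,\dots,q^T$ are admissible and*

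$$\frac1{mT}\sum_{r,j}c_{rj}\le K+3\eta,\qquad\frac1{mT}\sum_{r,j}c'_{rj}\le K+3\eta .$$

*Proof.* First consider any row and any transcript. By (1), $\beta|\hat c^r-K|\le1/2$ for large $m$, so the price stays positive. It rises only when $\hat c^r>K$, which by (1) requires it to be at most a constant. The price is therefore always at most $C$.

Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the product of the updates. This gives

$$\frac1T\sum_r\hat c^r\le K+\frac{C}{\beta T}+C\beta\le K+\eta .\tag{2}$$

Next, use (1) to choose a constant $\zeta>0$ such that summaries within $2\zeta$ in the supremum norm give costs within $\eta$. Let $\mathcal E$ be the event that:

- (i) $\|\hat S^r-S(V_{J_r},q^r)\|_\infty\le\zeta$ for all $r$;
- (ii) $\frac1T\sum_r\big(\frac1m\sum_jc_{rj}-c_{rJ_r}\big)\le\eta$, and the same holds for $c'$.

Condition (i) fails with probability at most $8Te^{-T\zeta^2/2}$. The vectors $(c_{rj})_j$ and $(c'_{rj})_j$ are bounded and are determined before $J_r$ is drawn. By Azuma's inequality, (ii) fails with probability at most $2e^{-T/C}$.

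On $\mathcal E$, every estimated cost for $V$ is within $\eta$ of the true cost on the audited sample. If $q^r$ is admissible, Lemma 2(b) therefore gives $\frac1k\sum_lq_l^r\hat c_l^r\le K_0+\eta=K$. Since $\beta K\le1$,

$$\frac1k\sum_lq_l^{r+1}\le(1-\beta K)+\beta K=1 .$$

Admissibility follows by induction.

Finally, Lemma 1(d) puts $S(V'_{J_r},q'^{\,r})$ within $\zeta+1/(\eta k)\le2\zeta$ of $\hat S^r$. The estimated costs for row $i$ of $V'$ are thus also accurate to within $\eta$. Combining these estimates with (2) and (ii) proves both inequalities. ∎

**Lemma 4** (Labels). *Let $B_\varphi$ be the Bernoulli distribution with mean $(1+\sin\varphi)/2$. For $\varphi,\varphi'\in[-A,A]$, $\Delta=|\varphi-\varphi'|$ and $\alpha>1$,*

$$D_\alpha(B_\varphi\|B_{\varphi'})\le\frac\alpha2\Delta^2e^{C\alpha\Delta}.$$

*Proof.* Let $s$ and $s-h$ be the two log-odds, and let $\Lambda(s)=\log(1+e^s)$. Then

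$$(\alpha-1)D_\alpha=\Lambda(s+(\alpha-1)h)-\alpha\Lambda(s)+(\alpha-1)\Lambda(s-h).$$

Expand at $s$. The linear terms cancel, and $\log\ddot\Lambda$ is 1-Lipschitz, so $D_\alpha\le\frac\alpha2h^2\ddot\Lambda(s)e^{\alpha|h|}$. Here $\ddot\Lambda(s)=\cos^2\varphi/4$. Since $ds/d\varphi=2/\cos\varphi$ and $A<\pi/2$, we have both $|h|\le C\Delta$ and $|h|\le2\Delta e^{C\Delta}/\cos\varphi$. Substituting proves the claim. ∎

**Proof of Theorem 3.**

*Accuracy.* On $\mathcal E$, Lemma 2(a) gives $\bar\varphi_j=\pm A$, with the majority's sign, for every sample of dissent at most $\tau$. Its flipping probability is at most $(1-\eta)p+e^{-T/C}\le p$.

*Privacy of the transcript.* Given the earlier rounds, each summary has $\ell_2$ sensitivity at most $2/(\eta k)$ by Lemma 1(d). The transcript is thus private at every order, with parameter

$$\rho_0=\frac{2T^2}{\eta^2k^2}=o(m/k^2).$$

*Privacy of the labels given the transcript.* Fix $1<\alpha\le\omega$. Let $X(Z)$ be the order-$\alpha$ divergence between the label distributions under $V$ and $V'$, given $Z$. Always $|\bar\varphi_j-\bar\varphi_j'|\le C/k$, and $\alpha/k\le m^{-3/8}$. By Lemma 4 and independence of the labels,

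$$X(Z)\le(1+\eta)\frac\alpha2\sum_j(\bar\varphi_j-\bar\varphi_j')^2 .$$

So $X(Z)\le\alpha\rho_2$ for every transcript, where $\rho_2=Cm/k^2$. On $\mathcal E$, convexity of the square and Lemmas 2(c) and 3 give

$$\sum_j(\bar\varphi_j-\bar\varphi_j')^2\le\frac1{Tk^2}\sum_{r,j}\Big(c_{rj}+c'_{rj}+\frac Ck\Big)\le\frac{2m}{k^2}(K+4\eta).$$

Thus $X(Z)\le\alpha\rho_1$ on $\mathcal E$, where $\rho_1=(1+\eta)(K+4\eta)m/k^2$.

*Combining the two.* Let $L$ be the likelihood ratio of the transcript under $V$ against $V'$, and put $y=\alpha(\alpha-1)$. Take expectations under $V$. Using $e^x-1\le xe^x$, the divergence $D_\alpha$ of the pair $(Z,Y)$ satisfies

$$e^{(\alpha-1)D_\alpha}=\mathbb E\big[L^{\alpha-1}e^{(\alpha-1)X}\big]\le e^{y\rho_1}\,\mathbb E\big[L^{\alpha-1}\big(1+\mathbf 1_{\mathcal E^c}\,y\rho_2e^{y\rho_2}\big)\big].$$

Privacy of the transcript gives $\mathbb EL^{\alpha-1}\le e^{y\rho_0}$ and $\mathbb EL^{2\alpha-2}\le e^{4\alpha^2\rho_0}$. By Cauchy–Schwarz and $\log(1+x)\le x$,

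$$\frac{D_\alpha}\alpha\le\rho_0+\rho_1+\rho_2\,e^{\omega^2(\rho_2+2\rho_0)}\sqrt{\Pr[\mathcal E^c]} .$$

The exponent is at most $Cm^{1/4}$, while $\Pr[\mathcal E^c]\le e^{-m^{1/3}/C}$. Hence $D_\alpha/\alpha\le\rho_1+o(m/k^2)$, uniformly in $\alpha$, $k$, $V$ and $V'$. The case $\alpha=1$ follows by letting $\alpha\downarrow1$. Discarding $Z$ is post-processing.

As $\eta\downarrow0$,

$$d\to\sup_{z\ge0}\Big\{\frac z{1+z}-2\tau z\Big\}=(1-\sqrt{2\tau})^2,\qquad\text{so}\qquad\frac{2k^2\rho_1}m\to\left(\frac{\arcsin(1-2p)}{1-\sqrt{2\tau}}\right)^2 .$$

Choosing $\eta$ small and then $m_0$ large proves the theorem for one group. For several groups, compose the runs and note that $km_a^{-3/8}\ge km^{-3/8}$. ∎

## B Missing Proofs

Both lower bounds use the following lemma. It compares a row with its opposite, which is what gives the sharp constant.

**Lemma 5.** *Let a random variable $U$ determine a set $B\subseteq[m]$, real numbers $h_j$ with $\mathbb E\sum_{j\in B}h_j^2<\infty$, and numbers $g_j\in[0,1]$. Given $U$, let $\xi$ be uniform on $\{\pm1\}^B$, and let $Y\in\{0,1\}^m$ have law $P_{U,\xi}$. Suppose that $D_1(P_{U,\xi}\|P_{U,\xi'})\le\rho\le1$ for all $U,\xi,\xi'$. Then $f=\sum_{j\in B}\xi_jh_j(Y_j-g_j)$ satisfies*

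$$(\mathbb Ef)^2\le\frac\rho2\,\mathbb E\sum_{j\in B}h_j^2\big((Y_j-g_j)^2+4\sqrt\rho\big).$$

*Proof.* Write $P=P_{U,\xi}$ and $Q=P_{U,-\xi}$. The inequality $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ gives

$$\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\le\frac{D_1(P\|Q)+D_1(Q\|P)}2\le\rho .$$

Since $f$ is odd in $\xi$,

$$2\mathbb Ef=\mathbb E_{U,\xi}\sum_y(P-Q)f,\qquad 2\mathbb Ef^2=\mathbb E_{U,\xi}\sum_y(P+Q)f^2 .$$

Cauchy–Schwarz yields

$$(\mathbb Ef)^2\le\frac\rho2\,\mathbb Ef^2.\tag{3}$$

It remains to bound $\mathbb Ef^2$. Let $I$ be the Kullback–Leibler divergence of the law of $\xi$ given $(U,Y)$ from the uniform law. Then $\mathbb E[I\mid U]$ is the mutual information between $\xi$ and $Y$ at that value of $U$. By convexity of $D_1$, it is at most $\rho$.

For a unit vector $e$, uniform signs $\xi$ and $0<u<1$, we have $\mathbb E\exp(u\langle\xi,e\rangle^2/2)\le(1-u)^{-1/2}$. To see this, write the exponential as a Gaussian moment generating function and use $\cosh x\le\exp(x^2/2)$. The Donsker–Varadhan inequality then gives, for any unit vector $e$ determined by $(U,Y)$,

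$$\mathbb E[\langle\xi,e\rangle^2\mid U,Y]\le\inf_u\frac{2I-\log(1-u)}u\le\inf_u\Big\{\frac{2I}u+1+\frac u{2(1-u)}\Big\}=1+2\sqrt I+2I .$$

Apply this in the direction of the vector $(h_j(Y_j-g_j))_{j\in B}$. Its squared norm is at most $\sum_{j\in B}h_j^2$, which depends only on $U$. By Jensen's inequality given $U$,

$$\mathbb Ef^2\le\mathbb E\sum_{j\in B}h_j^2(Y_j-g_j)^2+(2\sqrt\rho+2\rho)\,\mathbb E\sum_{j\in B}h_j^2 .$$

Combine this with (3) and $\rho\le\sqrt\rho$. ∎

One more estimate is used twice. A Bernoulli variable $W$ satisfies $\mathbb E(W-g)^2=g(1-g)+(1-2g)(\mathbb EW-g)$. So if $g\in[p_{\min},1-p_{\min}]$ and $|\mathbb EW-g|\le\sqrt\rho$, then

$$\mathbb E(W-g)^2+4\sqrt\rho\le\Gamma\,g(1-g).\tag{4}$$

**Proof of Theorem 1.** For a sample $j$ of group $a$, put

$$\bar\tau_j=\max(0,\tau_a-k^{-1/3}),\quad\bar p_j=p_a+e^{-2k^{1/3}},\quad\ell_j=1-\sqrt{2\bar\tau_j},\quad s_j=\frac{\arcsin(1-2\bar p_j)}{\ell_j}.$$

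Take $k$ large enough that every $\bar p_j<1/2$. Then $\bar\Psi:=\sum_js_j^2=(1-o(1))\Psi$.

*The hard distribution.* Let $\mu(t)=2\min(t,1-t)$. Draw independent biases $t_j\in[\bar\tau_j,1-\bar\tau_j]$ with density $1/(2\ell_j\sqrt{\mu(t)})$. Let $u_{ij}$ be independent and uniform on $[0,1]$, and set $V_{ij}=\mathbf 1[u_{ij}\le t_j]$. Define

$$G_j(t)=\Pr[Y_j=1\mid t_j=t],$$

$$\Delta_{ij}(t)=\Pr[Y_j=1\mid t_j=t,V_{ij}=1]-\Pr[Y_j=1\mid t_j=t,V_{ij}=0].$$

These are polynomials in $t$, and differentiating the product measure gives $\dot G_j=\sum_i\Delta_{ij}$. Privacy and Pinsker's inequality give $|\Delta_{ij}|\le\sqrt\rho$. The targets and Hoeffding's inequality give

$$G_j(\bar\tau_j)\le\bar p_j,\qquad G_j(1-\bar\tau_j)\ge1-\bar p_j.\tag{5}$$

When $\bar\tau_j=0$, the column is unanimous at the endpoints and (5) is immediate.

*The opposite teacher.* Fix $i$. Put $V'_{ij}=\mathbf 1[1-u_{ij}\le t_j]$ and $B=\{j:V_{ij}\ne V'_{ij}\}$, so that $\Pr[j\in B\mid t_j]=\mu(t_j)$.

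Let $U$ consist of the biases, the other rows, the set $B$, and the entries of row $i$ outside $B$. By the symmetries $u_{ij}\mapsto1-u_{ij}$, the signs $\xi_j=2V_{ij}-1$ for $j\in B$ are independent and uniform given $U$. Changing them changes only row $i$, so Lemma 5 applies. Use it with

$$g_j=G_j(t_j),\qquad h_j=\frac{s_j\,\mathbf 1[\bar p_j<g_j<1-\bar p_j]}{\sqrt{\mu(t_j)\,g_j(1-g_j)}},$$

where $h_j=0$ when the indicator vanishes. Call the resulting statistic $f_i$.

*First moment.* Given $t_j$, sample $j$ contributes $\frac12\mu(t_j)h_j\Delta_{ij}(t_j)$ to $f_i$ in expectation. Sum over $i$, integrate over $t_j$, and substitute $g=G_j(t)$. The substitution is the fundamental theorem of calculus and does not require $G_j$ to be monotone. By (5),

$$\sum_i\mathbb Ef_i=\sum_j\frac{s_j}{4\ell_j}\int_{\bar\tau_j}^{1-\bar\tau_j}\frac{\mathbf 1[\bar p_j<G_j<1-\bar p_j]\,\dot G_j}{\sqrt{G_j(1-G_j)}}\,dt=\sum_j\frac{s_j}{4\ell_j}\int_{\bar p_j}^{1-\bar p_j}\frac{dg}{\sqrt{g(1-g)}}=\frac{\bar\Psi}2 .$$

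*Second moment.* Given $t_j$ and $j\in B$, the mean of $Y_j$ is the average of the two probabilities defining $\Delta_{ij}(t_j)$. The number $g_j$ is also a convex combination of these probabilities, so the two differ by at most $\sqrt\rho$. By (4), sample $j$ contributes at most $\Gamma s_j^2$ to the expectation on the right of Lemma 5.

Hence $\mathbb Ef_i\le\sqrt{\rho\Gamma\bar\Psi/2}$ for every $i$. Summing gives $\bar\Psi/2\le k\sqrt{\rho\Gamma\bar\Psi/2}$, that is, $\bar\Psi\le2k^2\rho\Gamma$. ∎

**Proof of Theorem 2.** For a sample $j$ of group $a$, put

$$n_j=\lfloor\tau_ak\rfloor,\qquad M_j=k-2n_j,\qquad s_j=\frac{\arcsin(1-2p_a)}{M_j}.$$

Draw independent $N_j$, each uniform on $\{n_j,\dots,k-n_j-1\}$. In column $j$, let the first $N_j$ of rows $2,\dots,k$ be ones and the rest zeros. Let row 1 be uniformly random. Take $U=(N_j)_j$, $B=[m]$ and $\xi_j=2V_{1j}-1$.

The aggregator is count-based and the columns are independent. So there is a function $G_j$ with

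$$\Pr[Y_j=1\mid N_j=n,\ V_{1j}=b]=G_j(n+b).$$

The targets give $G_j(n_j)\le p_a$ and $G_j(k-n_j)\ge1-p_a$. Privacy gives $|G_j(n+1)-G_j(n)|\le\sqrt\rho$.

Let $\Theta_j(g)=\arcsin(2\bar g-1)$, where $\bar g$ is $g$ clipped to $[p_a,1-p_a]$. By the mean value theorem,

$$\Theta_j(G_j(n+1))-\Theta_j(G_j(n))=e_j(n)\big(G_j(n+1)-G_j(n)\big),$$

where $0\le e_j(n)\le\big(g_j(n)(1-g_j(n))\big)^{-1/2}$ for some $g_j(n)\in[p_a,1-p_a]$. If the clipped values differ, $g_j(n)$ can be taken between $G_j(n)$ and $G_j(n+1)$. Otherwise take $e_j(n)=0$ and $g_j(n)=1/2$.

Apply Lemma 5 with $h_j=s_je_j(N_j)$ and $g_j=g_j(N_j)$. The first moment telescopes:

$$\mathbb Ef=\sum_j\frac{s_j}{2M_j}\big(\Theta_j(G_j(k-n_j))-\Theta_j(G_j(n_j))\big)=\sum_js_j^2 .$$

By (4), the right side of Lemma 5 is at most $\frac\rho2\Gamma\sum_js_j^2$. Thus $\sum_js_j^2\le\rho\Gamma/2$. The theorem follows from $M_j\le(1-2\tau_a)k+2$. ∎

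**Proof of Corollary 1.** Theorem 3 gives the upper bound. Since $\Psi=O(m)$, this bound tends to zero. At all smaller budgets $\Gamma$ therefore tends to one, and Theorem 1 gives the lower bound. ∎

**Proof of Corollary 2.** Fix a common target $p\in(0,1/2)$. Then $\Psi/(2k^2\rho)=\arcsin^2(1-2p)/\kappa^2$. By Corollary 1, the target is eventually feasible if $\arcsin(1-2p)<\kappa$, and eventually infeasible if $\arcsin(1-2p)>\kappa$. Feasibility is monotone in $p$, which gives the stated limit. ∎

**Proof of Proposition 1.** The objective separates along the orthonormal samples. For labels $y$, its minimizer is $\theta_0\sum_j(2y_j-1)x_j$, whose norm does not depend on $y$. The loss at $x_j$ against its majority label changes only when that label is flipped. It then increases by $\log(1+e^{\theta_0})-\log(1+e^{-\theta_0})=\theta_0$. ∎
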